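# Optimal Hamiltonian Learning from a Single Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian can be recovered, up to scale, from the commutator constraints obeyed by one of its steady states. Evans, Harper and Flammia showed that $\tilde O\big(9^k m^3/(\varepsilon\Delta)^{3/2}\big)$ samples give infidelity $\varepsilon$ when there are $m$ Pauli terms of weight at most $k$ and the constraints have spectral gap $\Delta$. They asked for better algorithms and for lower bounds. We determine the worst-case sample complexity. It is $\tilde\Theta\big(\min\{5^k,m\}\,m^2/(\varepsilon\Delta)\big)$ with single-qubit measurements, and $\tilde\Theta\big(\min\{3^k,m\}\,m^2/(\varepsilon\Delta)\big)$ with arbitrary measurements of one sample at a time. At constant confidence and for $\varepsilon\le1/\log^2m$, both results are tight up to absolute constants. For $k$-body Hamiltonians on $n$ qubits with $k$ fixed, the earlier bound $\tilde O\big(n^{3k}/(\varepsilon\Delta)^{3/2}\big)$ becomes $\tilde\Theta\big(n^{2k-2}/(\varepsilon\Delta)\big)$, which even a joint measurement of all samples cannot improve.

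## I. Introduction

A device that is still being calibrated may offer little control. It may only be able to prepare one uncharacterised state, let it evolve, and measure it. Its Hamiltonian can often be learned nonetheless. Qi and Ranard [1] and Chertkov and Clark [2] showed how to recover a local Hamiltonian from one eigenstate. Bairey, Arad and Lindner [3] extended this to steady and time-averaged states, and estimated the error perturbatively. Evans, Harper and Flammia [4] then gave a rigorous bound on the total number of samples and left its tightness open.

Much sharper results have since been obtained from richer data. For Gibbs states and thermal metastable states one can exploit the thermal structure [5–7]. With chosen input states and control during the evolution, the Heisenberg limit is attainable [8–10]. Recent protocols dispense with control [11] or use a single long evolution time [12], but still choose their input states. These guarantees do not cover one arbitrary steady state. For that problem we know of no later improvement of the bound in Ref. [4], and of no matching lower bound.

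We define the problem below, describe our results in Section II, and list open questions in Section III. The appendices contain the algorithm, the formal statements and the proofs.

### A. Problem statement

Let $P_1,\dots,P_m$ be a known list of distinct non-identity Pauli strings on $n$ qubits, each of weight at most $k$, and let

$$H=\sum_{j=1}^m c_jP_j,\qquad c\in\mathbb R^m\setminus\{0\}.$$

We write $j\sim l$ when $P_j$ and $P_l$ anticommute. Let $D<m$ be the largest number of terms that anticommute with any one term. Unlabelled norms are Euclidean norms of vectors and operator norms of matrices.

A state $\rho$ defines the real antisymmetric matrix

$$K(\rho)_{jl}=\operatorname{Tr}\big(i[P_j,P_l]\rho\big).$$

If $\rho$ is *steady*, meaning $[H,\rho]=0$, then $Kc=0$. As in Ref. [4], the *gap* of $K$ is the difference between the two smallest eigenvalues of $K^{\mathsf T}K$.

By antisymmetry, every nonzero eigenvalue of $K^{\mathsf T}K$ has even multiplicity. A gap of at least $\Delta>0$ therefore forces $m$ to be odd and $K$ to have a unit null vector $v$, with

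$$\|Kx\|^2\ge\Delta\|x^\perp\|^2,\qquad x^\perp:=x-(v^{\mathsf T}x)v. \tag{1}$$

The error of an estimate $\hat c$ is the infidelity $1-F(c,\hat c)$, where $F(a,b)=(a^{\mathsf T}b)^2/(\|a\|^2\|b\|^2)$. The quantity $d(a,b)=\sqrt{1-F(a,b)}$ is the distance in operator norm between the projectors onto $a$ and $b$, so it obeys the triangle inequality.

To take a *sample*, we prepare a fixed unknown state $\rho(0)$ and let it evolve freely for a time of our choice. We have no other access to $H$. A uniformly random time in $[0,T]$ gives a copy of

$$\bar\rho=\frac1T\int_0^T e^{-iHt}\rho(0)e^{iHt}\,dt,$$

as observed in Ref. [3]. We are promised that $K(\bar\rho)$ has gap at least $\Delta$.

We distinguish three kinds of protocol.

- A *product* protocol measures each sample in turn, with a POVM whose elements are tensor products over the qubits. This includes adaptive single-qubit measurements within a sample.
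- A *single-copy* protocol measures each sample in turn, with any POVM.
- A *collective* protocol measures all samples jointly.

In the first two kinds, each POVM may depend on all earlier outcomes.

## II. Results

### A. Summary of main results

The table compares Theorem 4 and Corollary 2 of Ref. [4] with the rates proved here, omitting logarithms. Each entry in the last column is an upper bound for every list of terms and a lower bound for some list.

| Terms | Protocol | Ref. [4] | Optimal rate |
|---|---|---|---|
| $m$ terms of weight $\le k$ | product | $9^km^3/(\varepsilon\Delta)^{3/2}$ | $\min\{5^k,m\}\,m^2/(\varepsilon\Delta)$ |
| $m$ terms of weight $\le k$ | single-copy | $9^km^3/(\varepsilon\Delta)^{3/2}$ | $\min\{3^k,m\}\,m^2/(\varepsilon\Delta)$ |
| $k$-body, $k$ fixed | any | $n^{3k}/(\varepsilon\Delta)^{3/2}$ | $n^{2k-2}/(\varepsilon\Delta)$ |
| bounded range on a lattice | any | $n^3/(\varepsilon\Delta)^{3/2}$ | $1/(\varepsilon\Delta)$ |

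Part of this gain is elementary. Inserting the random times of Ref. [3] into the analysis of Ref. [4] already gives $\tilde O(9^km^2/(\varepsilon\Delta))$, and counting the nonzero entries of $K$ replaces $m$ by $D$. Our main contributions are the further exponential improvement in $k$ and the matching lower bounds.

### B. Using one column at a time

The entries of $K$ are expectation values of strings of weight up to $2k-1$. Reading them all in uniformly random bases costs a factor of order $9^k$. We instead devote each sample to one random column $l$ and bias the bases towards $P_l$. Every entry of that column is then read with probability at least $5^{-k}$. One Clifford gate before the measurement raises this to $3^{-k}$.

Each sample gives a random matrix $G$ with

$$\mathbb E\,G=K,\qquad \mathbb E\|Gx\|^2\le V\|x\|^2\quad\text{for all }x, \tag{2}$$

where $V=O(5^km^2)$ or $V=O(3^km^2)$, respectively.

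### C. Using antisymmetry

Condition (2) bounds $\mathbb E\,G^{\mathsf T}G$, but $\mathbb E\,GG^{\mathsf T}$ may be far larger, because all entries of a column come from the same measurement. We therefore cannot rely on the sample mean being close to $K$ in operator norm.

Instead, we process the samples online through the update $x\leftarrow x+\eta Gx$ and average the iterates. Since $K$ is antisymmetric, the mean motion is a rotation about $v$ to first order in $\eta$, and averaging removes the rotating part. This needs only condition (2).

### D. Sample complexity bounds

With single-qubit measurements chosen in advance, Theorem 1 achieves infidelity $\varepsilon$ with probability $1-\delta$ from

$$N=O\!\left(\frac{\min\{5^k,m\}\,m^2}{\Delta}\Big(\frac1\varepsilon+\log^2m\Big)\log\frac1\delta\right)$$

samples. With the Clifford gate, $5^k$ becomes $3^k$.

Theorems 2 and 3 give the lower bounds. In their hard instances, many polarised qubits exert a large field on one central qubit. A small error in the couplings then changes the steady state very little, although the gap stays open. In Theorem 3 that change is also spread over observables that cannot be measured together. The base 5 comes from five mutually anticommuting Pauli strings on two qubits.

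When $\rho(0)$ is not steady, we average over a time of order $\sqrt{m/(\varepsilon\Delta)}/\|c\|$. The proof in Ref. [4] uses the same order, and Theorem 4 shows that it is necessary.

Two conventions differ from Ref. [4]. There, $\Delta$ is the gap of the measured matrix, and the remark in Appendix C covers that version. The bound there is also stated with a square root on its logarithm. Under our promise, Theorem 2 shows that a full factor $\log(1/\delta)$ is needed.

### E. Example: two-body Hamiltonians

Long-range two-body couplings, such as those in an ion trap, have $m=\Theta(n^2)$ and $D=O(n)$. The guarantee improves from $\tilde O(n^6/(\varepsilon\Delta)^{3/2})$ to $\tilde O(n^2/(\varepsilon\Delta))$. A nearest-neighbour chain has $D=O(1)$, and $O((\varepsilon^{-1}+\log^2n)/\Delta)$ samples suffice at constant confidence.

## III. Discussion

We have found the worst-case cost of learning a Hamiltonian from one gapped steady state, which answers the questions of Ref. [4] on tightness and lower bounds. The optimal dependence on $k$ is set by the measurement: entangling gates within a sample save a factor of order $(5/3)^k$ when $m\ge5^k$.

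Several questions remain. Our lower bounds use specially chosen lists of terms, and a particular list may be easier. We do not know whether the additive $\log^2m$ can be removed, or how the cost of collective protocols depends on $k$. We do not analyse the Bayesian estimator of Ref. [4]. Finally, like that work, we assume a gap and make no claim about its size in any physical model.

## Appendix A: Estimating $K$ from one sample

Random Pauli measurements were analysed in Refs. [4, 13], and biased bases in Ref. [14]. Part (d) below uses the rotation behind the parameter-shift rule [15].

**Lemma 1.** *From one copy of $\rho$ we can produce a real random matrix $G$ satisfying (2) for $K=K(\rho)$, with any one of*

$$\text{(a) } V=4\cdot5^kmD,\qquad \text{(b) } V=4mD^2,\qquad \text{(c) } V=4\cdot3^{2k-1}D^2,\qquad \text{(d) } V=4\cdot3^kmD.$$

*Schemes (a)–(c) use only single-qubit Pauli measurements. Scheme (d) first applies one Clifford gate on at most $k$ qubits.*

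*Proof.* For $j\sim l$, the operator $Q_{jl}=iP_jP_l$ is a signed Pauli string and $K_{jl}=2\operatorname{Tr}(Q_{jl}\rho)$. All other entries of $K$ vanish. Entries of $G$ that we do not specify are zero.

Suppose each qubit is measured in an independently chosen Pauli basis. For a signed string $Q$, let $p(Q)$ be the probability that the bases agree with $Q$ on its support. If they agree, let $\hat Q$ be the observed value of $Q$ divided by $p(Q)$. Otherwise let $\hat Q=0$. Then

$$\mathbb E\,\hat Q=\operatorname{Tr}(Q\rho),\qquad \mathbb E\,\hat Q^2=1/p(Q).$$

(a) Choose $l$ uniformly. On each qubit in the support of $P_l$, use the basis of $P_l$ with probability $3/5$ and each other basis with probability $1/5$. Use uniform bases elsewhere. Set $G_{jl}=2m\hat Q_{jl}$ for all $j\sim l$, so that $\mathbb E\,G=K$.

If the supports of $P_j$ and $P_l$ share $o$ qubits, each has at most $k-o$ qubits of its own. Hence

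$$p(Q_{jl})\ge(3/5)^{k-o}(1/3)^{k-o}(1/5)^{o}=5^{-k}.$$

Only one column of $G$ is nonzero, so

$$\mathbb E\|Gx\|^2=\frac1m\sum_l x_l^2\sum_{j\sim l}\frac{4m^2}{p(Q_{jl})}\le4\cdot5^kmD\|x\|^2.$$

(b) Choose $l$ uniformly, and then choose $j$ uniformly from the $D_l\le D$ indices with $j\sim l$. If there are none, set $G=0$. Otherwise measure $Q_{jl}$ qubit by qubit, and let $G_{jl}$ be $2mD_l$ times the result. This is unbiased, and $\mathbb E\|Gx\|^2=4m\sum_lD_l^2x_l^2$.

(c) Use uniform bases and set $G_{jl}=2\hat Q_{jl}$ for every pair $j\sim l$. Each $Q_{jl}$ has weight at most $2k-1$, so $\mathbb E\,G_{jl}^2\le4\cdot3^{2k-1}$. Cauchy–Schwarz gives $(Gx)_j^2\le D\sum_{l\sim j}G_{jl}^2x_l^2$. Take expectations and sum over $j$.

(d) Choose $l$ uniformly, apply $U=e^{i\pi P_l/4}$, and measure in uniform bases. For $j\sim l$ we have $U^\dagger P_jU=P_je^{i\pi P_l/2}=Q_{jl}$. Set $G_{jl}=2m\hat P_j$ for these $j$, and repeat the calculation in (a) with $p(P_j)\ge3^{-k}$. ∎

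## Appendix B: Online estimation of the kernel

In this appendix $K$ is antisymmetric and satisfies (1), and $G_1,G_2,\dots$ are independent and satisfy (2). Jensen's inequality gives $V\ge\Delta$.

Our update has the form of Oja's rule [16], and averaging the iterates is standard for stochastic saddle-point problems [17]. We treat the random starting vector through the product of the updates, as Jain et al. do for streaming principal component analysis [18].

For $0<\nu\le1/2$ and $0<\gamma\le1$, put $L=\lceil12V/(\nu\gamma\Delta)\rceil$ and $\eta=\sqrt{\nu/(VL)}$. A *$(\nu,\gamma)$-sweep* is the random linear map $\Phi$ built from $L$ fresh samples by

$$x_0=x,\qquad x_t=x_{t-1}+\eta G_tx_{t-1},\qquad \Phi x=\frac1L\sum_{t=0}^{L-1}x_t.$$

**Lemma 2.** *For every fixed $x$,*

$$\mathbb E\,v^{\mathsf T}\Phi x=v^{\mathsf T}x,\qquad \operatorname{Var}(v^{\mathsf T}\Phi x)\le2\nu\|x\|^2,\qquad \mathbb E\|(\Phi x)^\perp\|^2\le\gamma\|x\|^2.$$

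*Proof.* Antisymmetry gives $x_{t-1}^{\mathsf T}Kx_{t-1}=0$, so $\mathbb E\|x_t\|^2\le(1+\eta^2V)\,\mathbb E\|x_{t-1}\|^2$. Thus $\mathbb E\|x_t\|^2\le e^\nu\|x\|^2\le2\|x\|^2$ for all $t\le L$.

Since $v^{\mathsf T}K=0$, the sequence $v^{\mathsf T}x_t$ is a martingale. Each increment has second moment at most $2\eta^2V\|x\|^2$, so $\mathbb E(v^{\mathsf T}x_t-v^{\mathsf T}x)^2\le2\nu\|x\|^2$. Averaging over $t$ and using convexity proves the first two claims.

Summing the updates gives

$$\eta L\,K\Phi x=x_L-x_0-\eta\sum_{t=1}^L(G_t-K)x_{t-1}.$$

The last term is a sum of martingale differences, and its mean squared norm is at most $2\nu\|x\|^2\le\|x\|^2$. Minkowski's inequality then gives

$$\eta^2L^2\,\mathbb E\|K\Phi x\|^2\le(\sqrt2+2)^2\|x\|^2\le12\|x\|^2.$$

The third claim follows from (1) and $\eta^2L^2=\nu L/V\ge12/(\gamma\Delta)$. ∎

> **Algorithm 1: KERNEL$(\varepsilon)$.** Let $S=\lceil\log_2(10^5m)\rceil$.
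>
> 1. Draw $y_0\sim\mathcal N(0,I_m)$. For $s=1,\dots,S$, set $y_s=\Phi_sy_{s-1}$, using independent $\big(\tfrac1{400S},\tfrac14\big)$-sweeps.
> 2. Normalise the nonzero vectors among $y_1,\dots,y_S$. Apply the same fresh $\big(10^{-3},\tfrac1{320S}\big)$-sweep to each. Let $w$ be the longest result.
> 3. Apply a fresh $\big(10^{-3},\tfrac{\varepsilon}{80}\big)$-sweep to $w/\|w\|$ and return the result $\hat v$.
>
> If a step leaves no nonzero vector, return any unit vector.

**Lemma 3.** *For $0<\varepsilon\le1$, Algorithm 1 uses $O\big(\frac V\Delta(\varepsilon^{-1}+\log^2m)\big)$ samples and achieves $1-F(v,\hat v)\le\varepsilon$ with probability at least $0.7$.*

*Proof.* The three steps use $O(S^2V/\Delta)$, $O(SV/\Delta)$ and $O(V/(\varepsilon\Delta))$ samples. Call a unit vector $u$ *good* if $|v^{\mathsf T}u|\ge1/\sqrt2$. We show that each step fails with probability at most $0.1$.

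*Step 1 produces a good vector.* We first show that $y_S$ is unlikely to be short. Let $z_s=\Phi_s\cdots\Phi_1v$, $a_s=\mathbb E(v^{\mathsf T}z_s)^2$ and $b_s=\mathbb E\|z_s^\perp\|^2$. With $\nu=1/(400S)$, Lemma 2 gives

$$a_s\le a_{s+1}\le a_s+2\nu(a_s+b_s),\qquad b_{s+1}\le(a_s+b_s)/4.$$

Since $a_0=1$ and $b_0=0$, induction yields $b_s\le a_s$ and $a_S\le(1+4\nu)^S\le e^{0.01}$. The mean of $v^{\mathsf T}z_S$ is 1. By Chebyshev's inequality, $v^{\mathsf T}z_S\ge1/2$ except with probability $0.041$.

Let $\Psi=\Phi_S\cdots\Phi_1$. Given $\Psi$, the variable $v^{\mathsf T}y_S$ is a centred Gaussian with standard deviation $\|\Psi^{\mathsf T}v\|\ge|v^{\mathsf T}z_S|$. Bounding its density gives

$$\Pr\big[\|y_S\|\le1/50\big]\le0.041+0.032.$$

Next we show that $y_S$ is likely to be short if no good vector appears. Let $\mathcal E_s$ be the event that $\|y_r^\perp\|\ge|v^{\mathsf T}y_r|$ for all $1\le r\le s$. On $\mathcal E_s$ we have $\|y_s\|^2\le2\|y_s^\perp\|^2$, so Lemma 2 gives

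$$\mathbb E\big[\|y_s\|^2\,1_{\mathcal E_s}\big]\le\tfrac12\,\mathbb E\big[\|y_{s-1}\|^2\,1_{\mathcal E_{s-1}}\big].$$

Hence $\mathbb E[\|y_S\|^21_{\mathcal E_S}]\le2^{-S}m\le10^{-5}$. By Markov's inequality, $\mathcal E_S$ and $\|y_S\|>1/50$ occur together with probability at most $0.025$. Therefore $\Pr[\mathcal E_S]<0.1$. Outside $\mathcal E_S$, some $y_s/\|y_s\|$ is good.

*Step 2 selects a good vector.* By Markov's inequality and a union bound, all results have perpendicular part of norm at most $1/4$, except with probability $0.05$. By Chebyshev's inequality, the $v$-component of a given good input changes by at most $1/5$, except with probability $0.05$. That component then has magnitude above $1/2$. So $\|w\|\ge1/2$ and $\|w^\perp\|\le1/4$, which makes $w/\|w\|$ good.

*Step 3 refines it.* The same two inequalities give $\|\hat v^\perp\|^2\le\varepsilon/4$ and $|v^{\mathsf T}\hat v|\ge1/2$, except with probability $0.1$. Then $1-F(v,\hat v)=\|\hat v^\perp\|^2/\|\hat v\|^2\le\varepsilon$. ∎

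## Appendix C: Sample complexity

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/3$. Suppose that $K(\bar\rho)$ has gap at least $\Delta$, and that either $\rho(0)$ is steady or*

$$T\|c\|\ge4\sqrt{m/(\varepsilon\Delta)}. \tag{3}$$

*Then a nonadaptive protocol finds $\hat c$ with $1-F(c,\hat c)\le\varepsilon$, with probability at least $1-\delta$, from*

$$N=O\!\left(\frac V\Delta\Big(\frac1\varepsilon+\log^2m\Big)\log\frac1\delta\right)$$

*samples. With single-qubit Pauli measurements one can take*

$$V=4\min\{5^kmD,\ mD^2,\ 9^kD^2\}\le4\min\{5^k,m\}\,m^2.$$

*If one Clifford gate on at most $k$ qubits is allowed per sample, $5^k$ can be replaced by $3^k$. The implied constant is absolute, and the classical processing takes time polynomial in $n$, $m$ and $N$.*

*Proof.* Let $K=K(\bar\rho)$, with null vector $v$. The equation of motion reads $\frac{d}{dt}\operatorname{Tr}(P_j\rho(t))=-(K(\rho(t))c)_j$. Averaging over $[0,T]$ gives

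$$(Kc)_j=\frac{\operatorname{Tr}(P_j\rho(0))-\operatorname{Tr}(P_j\rho(T))}{T}.$$

So $\|Kc\|\le2\sqrt m/T$, and $Kc=0$ if $\rho(0)$ is steady. Under either hypothesis,

$$\|Kc\|^2\le\varepsilon\Delta\|c\|^2/4. \tag{4}$$

By (1), this implies $d(c,v)\le\sqrt\varepsilon/2$.

Give each sample an independent uniform time in $[0,T]$, and apply the best permitted scheme of Lemma 1. The resulting matrices are independent and satisfy (2). Run KERNEL$(\varepsilon/36)$ independently $O(\log(1/\delta))$ times. By Lemma 3 and Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs lie within distance $\sqrt\varepsilon/6$ of $v$.

Return an output $\hat c$ that lies within $\sqrt\varepsilon/3$ of more than half of the outputs. On the event above, such an output exists. The two majorities intersect, so $d(\hat c,v)\le\sqrt\varepsilon/2$, and hence $d(c,\hat c)\le\sqrt\varepsilon$. ∎

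**Corollary 1.** *Fix $k$. Under the hypotheses of Theorem 1, single-qubit measurements achieve*

$$N=O\!\left(\frac{n^{2k-2}}{\Delta}\Big(\frac1\varepsilon+\log^2n\Big)\log\frac1\delta\right)$$

*for any list of $k$-body terms. For terms of bounded range on a lattice of fixed dimension, the factor $n^{2k-2}$ can be omitted.*

*Proof.* Anticommuting strings share a qubit. Each qubit lies in $O(n^{k-1})$ terms in the first case and in $O(1)$ terms in the second, and the same bounds hold for $D$. Use $V\le4\cdot9^kD^2$ and $\log m=O(\log n)$. ∎

**Remark (measured gap).** Drop the promise on the gap and keep the other hypotheses, so that (4) still holds. Let $\hat K$ be the mean of $N=\lceil12V/(\varepsilon\Delta)\rceil$ matrices $G_t$. Let $\hat\Delta$ be its gap and $\hat c$ its least right singular vector. As in Ref. [4],

$$\hat\Delta\,\big(1-F(c,\hat c)\big)\|c\|^2\le\|\hat Kc\|^2.$$

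By (2) and (4), $\mathbb E\|\hat Kc\|^2\le\|Kc\|^2+V\|c\|^2/N\le\varepsilon\Delta\|c\|^2/3$. So with probability at least $2/3$ we have $\hat\Delta(1-F)\le\varepsilon\Delta$. Our rates therefore also hold in terms of the measured gap, at constant confidence and without the $\log^2m$ term.

## Appendix D: Lower bounds

A protocol *succeeds* on a list if it achieves infidelity at most $\varepsilon$ with probability at least $1-\delta$, for every $H$ on that list and every steady state of $H$ with gap at least $\Delta$. Free evolution does not change a steady state, so the protocol simply receives $N$ copies of it.

We write $K(P,P')$ for the entry of $K$ indexed by two terms, and $\mathbf 1$ for the all-ones vector. We use two observations.

*Bipartite form.* Suppose that the terms form two groups of sizes $p$ and $p+1$, and that $K$ vanishes within each group. Let $C$ be the $p\times(p+1)$ block between them. Then $K^{\mathsf T}K=CC^{\mathsf T}\oplus C^{\mathsf T}C$. Thus $CC^{\mathsf T}\succeq\Delta I$ implies a gap of at least $\Delta$.

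*Padding.* Add a qubit in the state $|0\rangle$, carrying the terms $X$ and $Y$ with zero couplings. This raises $m$ by two and adds the eigenvalue 4 twice to $K^{\mathsf T}K$. It preserves a gap of at least $\Delta$ whenever $\Delta\le4$, and it gives the protocol no information.

### 1. Collective protocols

**Theorem 2.** *Let $k\ge2$, let $q\ge2$ be even, and put $R=q^{k-1}$. Let $\varepsilon\le1/100$, $\delta\le1/3$ and $\Delta\le(k-1)^{-2}$. There is a list of $2R+1$ terms of weight at most $k$, on $1+(k-1)q$ qubits, on which every successful collective protocol needs*

$$N\ge\frac{R^2}{8\varepsilon\Delta}\ln\frac1{4\delta(1-\delta)}.$$

*For fixed $k$ and $n\ge2k-1$ qubits, this gives $N=\Omega\big(n^{2k-2}\log(1/\delta)/(\varepsilon\Delta)\big)$.*

*Proof.* Take a central qubit $0$ and $k-1$ blocks of $q$ qubits. For each of the $R$ ways $\mathbf i$ to pick one qubit per block, let $Z_{\mathbf i}$ be the product of $Z$ over those qubits. The terms are $Z_0$, all $X_0Z_{\mathbf i}$ and all $Y_0Z_{\mathbf i}$. With $\phi=2\sqrt\varepsilon$, define

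$$H_\pm=X_0A\pm\phi Z_0,\qquad A=R^{-1/2}\sum_{\mathbf i}Z_{\mathbf i}.$$

Their coupling vectors satisfy $d(c_+,c_-)=2\phi/(1+\phi^2)>2\sqrt\varepsilon$.

Let $\omega$ be the following classical state of the blocks. Choose one block uniformly, fill it with a uniformly random string having $q/2$ ones, and fill the other blocks with uniform bits. The operator $A$ is proportional to the product of the block magnetisations, so $A\omega=0$. The all-zero state satisfies $A|\mathbf 0\rangle=\sqrt R\,|\mathbf 0\rangle$. With $\theta=\sqrt\Delta/R$, put

$$\rho_\pm=\frac12|0\rangle\langle0|\otimes\omega+\frac12\,\frac{I+\theta(\sqrt R\,X\pm\phi Z)}{2}\otimes|\mathbf 0\rangle\langle\mathbf 0|.$$

This is a state because $\theta^2(R+\phi^2)<1$. Each summand commutes with $H_\pm$.

To compute the gap, let $\Gamma_{\mathbf i\mathbf j}=\operatorname{Tr}(\omega Z_{\mathbf i}Z_{\mathbf j})$. Two distinct spins in a balanced block have correlation $-1/(q-1)$. Hence

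$$\Gamma=\frac{q}{(q-1)(k-1)}\sum_{b=1}^{k-1}(I-\pi_b),$$

where $\pi_b$ projects the $b$th factor of $(\mathbb R^q)^{\otimes(k-1)}$ onto the constant vector. The kernel of $\Gamma$ is spanned by $\mathbf 1$, and its other eigenvalues are at least $1/(k-1)$.

Up to antisymmetry, the only entries of $K(\rho_\pm)$ that can be nonzero are

$$K(Y_0Z_{\mathbf i},X_0Z_{\mathbf j})=\Gamma_{\mathbf i\mathbf j}\pm\theta\phi,\qquad K(Y_0Z_{\mathbf i},Z_0)=-\theta\sqrt R.$$

This is the bipartite form, with

$$CC^{\mathsf T}=\Gamma^2+\Delta(1+\phi^2)\,\mathbf 1\mathbf 1^{\mathsf T}/R\succeq\Delta I.$$

A successful protocol therefore distinguishes $\rho_+^{\otimes N}$ from $\rho_-^{\otimes N}$ with error at most $\delta$. Let $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Two qubit states with Bloch vectors $a,b$ of equal length have $f^2=1-\|a-b\|^2/4$. Joint concavity of $f$ then gives $f(\rho_+,\rho_-)^2\ge1-\theta^2\phi^2$.

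The trace distance is at most $\sqrt{1-f^2}$ [19], and $f$ is multiplicative. Consequently

$$(1-\theta^2\phi^2)^N\le1-(1-2\delta)^2=4\delta(1-\delta).$$

The bound follows from $-\ln(1-\theta^2\phi^2)\le2\theta^2\phi^2=8\varepsilon\Delta/R^2$. For $n$ qubits, take the largest even $q$ that fits and leave the other qubits idle. ∎

For the lattice row of the table, take one qubit with terms $X,Y,Z$, and let $H_\pm=X\pm\phi Z$ and $\rho_\pm=(I+\theta H_\pm)/2$, where $\theta=\sqrt\Delta/2$ and $\Delta\le1$. The gap is $\Delta(1+\phi^2)$, and the same fidelity argument gives $N=\Omega(\log(1/\delta)/(\varepsilon\Delta))$.

### 2. Product and single-copy protocols

Sums of squared Pauli expectation values control what can be learned from one copy at a time; see Chen, Gong and Ye [20]. We need many strings of low weight for which this sum is small after multiplication by a common string $\Xi$. Part (b) below is the ternary-tree construction of Ref. [21].

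**Lemma 4.** *Let $r\ge0$. There are a Pauli string $\Xi$ and a set $\mathcal B$ of $\kappa$ distinct Pauli strings commuting with $\Xi$, all of weight at most $r$ (including $\Xi$), such that*

$$\sum_{B\in\mathcal B}\big[\operatorname{Tr}\sigma(B\Xi\otimes P)\big]^2\le1$$

*for every Pauli string $P$ on further qubits. This can be achieved*

*(a) with $\kappa=(5^r+1)/2$, for all states $\sigma$ that are products over the qubits;*

*(b) with $\kappa=3^r$, for all states $\sigma$.*

*Proof.* (a) Take $r$ pairs of qubits and $\Xi=(ZI)^{\otimes r}$. Let $\mathcal B$ consist of the strings in $\{XI,YI,IX,IY,IZ\}^{\otimes r}$ with an even number of factors from $\{XI,YI\}$. They have weight $r$ and commute with $\Xi$. Their number is $\frac12[(3+2)^r+(3-2)^r]$.

Up to signs, the products $B\Xi$ are distinct strings in $\{YI,XI,ZX,ZY,ZZ\}^{\otimes r}$. For a pair with Bloch vectors $a$ and $b$, the squared expectation values of these five operators sum to $a_x^2+a_y^2+a_z^2\|b\|^2\le1$. Multiply over the pairs and use $|\langle P\rangle|\le1$.

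(b) Take $\Xi=I$. Place a qubit at each internal node of a ternary tree of depth $r$, and label its outgoing edges $X,Y,Z$. Each path from the root to a leaf defines a string of weight $r$. Two such strings anticommute, because they carry different non-identity factors only at the node where their paths separate.

Put $t_B=\operatorname{Tr}\sigma(B\otimes P)$ and $O=\sum_Bt_B\,B\otimes P$. Then $O^2=\|t\|^2I$, so $\|t\|^2=\operatorname{Tr}(\sigma O)\le\|t\|$. ∎

**Theorem 3.** *Let $k\ge2$, let $m\ge15$ be odd, and let $\varepsilon\le1/100$, $\delta\le1/3$ and $\Delta\le1/2$. There is a list of $m$ terms of weight at most $k$ on which every successful product protocol needs*

$$N=\Omega\!\left(\frac{\min\{5^k,m\}\,m^2}{\varepsilon\Delta}\right).$$

*The same holds for single-copy protocols with $3^k$ in place of $5^k$. The implied constants are absolute.*

*Proof.* For $k=2$, pad the list of Theorem 2. Now let $k\ge3$ and $q=4\lfloor(m+1)/16\rfloor$, so that $q\ge m/8$ and $4q-1\le m$. By padding, it suffices to construct $4q-1$ terms.

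*The instances.* Take $\Xi$, $\mathcal B$ and $\kappa$ from the relevant part of Lemma 4, with $r=k-3$. Add $\lceil q/\kappa\rceil$ label qubits. Choose $q$ distinct strings $W_1,\dots,W_q$ of the form $B\otimes Z_\ell$, where $B\in\mathcal B$ and $\ell$ is a label qubit. The qubits introduced so far form the *data register*.

Add a central qubit $0$ and further qubits $1,\dots,q$. The terms are

$$A_i=Z_0\,\Xi\,Z_i\quad(1\le i\le q),\qquad A_i'=Z_0\,\Xi\,X_1Y_i\quad(2\le i\le q),$$

$$E_j=X_0W_j,\qquad E_j'=Y_0W_j\qquad(1\le j\le q).$$

Each has weight at most $k$. Put $\alpha=5\sqrt{\varepsilon/q}$. For $x\in\{\pm\alpha\}^q$ we have $\|x\|^2=25\varepsilon\le1/4$. Define

$$H_x=\frac1{\sqrt q}\sum_iA_i+\sum_jx_jE_j,\qquad W(x)=\sum_jx_jW_j.$$

Let $|\psi\rangle$ be the uniform superposition of all strings with $q/4$ ones on qubits $1,\dots,q$. It is an eigenvector of $\sum_iZ_i$ with eigenvalue $q/2$. When these qubits are in $|\psi\rangle$, the Hamiltonian acts on the remaining qubits as

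$$h_x=\tfrac{\sqrt q}{2}Z_0\Xi+X_0W(x).$$

Let $\tau$ be the maximally mixed state of the remaining qubits. With $\theta=\sqrt{\Delta/q}$, put

$$\rho_x=|\psi\rangle\langle\psi|\otimes\tau\,(I+\theta\,\Xi h_x),\qquad \Xi h_x=\tfrac{\sqrt q}{2}Z_0+X_0W(x)\Xi.$$

Since $\Xi$ commutes with $h_x$, the traceless operator $\Xi h_x$ is Hermitian and commutes with $h_x$. Its square is $\frac q4I+W(x)^2$, and $\|W(x)\|^2\le q\|x\|^2\le q/4$. Hence

$$\|\theta\,\Xi h_x\|^2\le\Delta/2\le1/4. \tag{5}$$

So $\rho_x$ is a state, and it is steady for $H_x$.

*The gap.* In $|\psi\rangle$ we have $\langle Z_i\rangle=1/2$. For $i\ge2$ we also have $\langle X_1Y_i\rangle=0$ and

$$\langle X_1X_i\rangle=\langle Y_1Y_i\rangle=\mu:=\frac{3q}{8(q-1)}\ge\frac38.$$

The Pauli commutation relations give

$$\begin{aligned}
K(A_i',A_l)&=\langle i[X_1Y_i,Z_l]\rangle=2\mu(\delta_{l1}-\delta_{li}),\\
K(E_j',E_l)&=\langle Z_0(W_jW_l+W_lW_j)\rangle=\sqrt\Delta\,\delta_{jl},\\
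K(E_j',A_l)&=-2\langle Z_l\rangle\langle X_0W_j\Xi\rangle=-\theta x_j.
\end{aligned}$$

Apart from their transposes, all other blocks vanish:

- The $A_i$ commute with each other, and so do the $A_i'$.
- An entry between $A_i'$ and either $E_j$ or $E_j'$ contains the factor $\langle X_1Y_i\rangle=0$.
- The commutator of $A_i$ and $E_j$ acts as $Y$ on qubit $0$, and $\rho_x$ has no such component.
- The entries $K(E_j,E_l)$ and $K(E_j',E_l')$ equal $\langle i[W_j,W_l]\rangle$. This is zero because the data register is maximally mixed.

Thus $K$ has the bipartite form, with the primed terms indexing the rows of $C$. The rows $A_i'$ are orthogonal to the rows $E_j'$, and

$$CC^{\mathsf T}=4\mu^2(I+\mathbf 1\mathbf 1^{\mathsf T})\oplus\Delta(I+xx^{\mathsf T})\succeq\Delta I,$$

since $4\mu^2\ge9/16>\Delta$.

*Information in one sample.* Consider an allowed POVM $\{M_o\}$; for continuous outcomes, read the sums as integrals. Put

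$$M_o'=\langle\psi|M_o|\psi\rangle,\qquad w_o=\operatorname{Tr}(\tau M_o'),\qquad \sigma_o=M_o'/\operatorname{Tr}M_o',$$

and discard outcomes with $M_o'=0$. Then $\sum_ow_o=1$. For a product protocol, each $\sigma_o$ is a product state. By (5), the outcome probabilities satisfy

$$p_x(o)=w_o\big(1+\theta\operatorname{Tr}(\sigma_o\Xi h_x)\big)\ge w_o/2.$$

Let $x^{(j)}$ be $x$ with its $j$th sign reversed, and let $\kappa'=\min\{\kappa,q\}$. Relative entropy is at most the $\chi^2$ divergence. Applying Lemma 4 once for each label qubit gives

$$\sum_j\mathrm{KL}(p_x\|p_{x^{(j)}})\le8\theta^2\alpha^2\sum_ow_o\sum_j\big[\operatorname{Tr}\sigma_oX_0W_j\Xi\big]^2\le8\theta^2\alpha^2\Big\lceil\frac q\kappa\Big\rceil\le\frac{400\,\varepsilon\Delta}{\kappa'q}.$$

This holds after every history of earlier outcomes. Let $\mathbb P_x$ be the law of the whole record. The chain rule for relative entropy gives

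$$\frac1q\sum_j\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^{(j)}})\le\frac{400\,N\varepsilon\Delta}{\kappa'q^2}. \tag{6}$$

*Recovering the signs.* We finish with Assouad's argument [22]. Suppose that $N\le\kappa'q^2/(2\cdot10^4\varepsilon\Delta)$. Then (6) is at most $1/50$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_x$ and $\mathbb P_{x^{(j)}}$ is at most $1/10$ on average over $j$. For uniformly random $x$, any guess of $x$ therefore has at least $\frac q2(1-\frac1{10})=0.45q$ wrong signs in expectation.

On the other hand, the coupling vectors $c_x$ all have the same squared norm, at most $5/4$, and positive inner products. If $x$ and $x'$ differ in $e$ signs, then

$$d(c_x,c_{x'})^2\ge1-\frac{c_x^{\mathsf T}c_{x'}}{\|c_x\|^2}=\frac{2\alpha^2e}{\|c_x\|^2}\ge\frac{40\,\varepsilon e}{q}.$$

Round the output of a successful protocol to the nearest $c_{x'}$ in the distance $d$. With probability at least $2/3$ we get $d(c_x,c_{x'})\le2\sqrt\varepsilon$, and so $e\le q/10$. The expected number of wrong signs is then at most $\frac q3+\frac23\cdot\frac q{10}=0.4q$, a contradiction.

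Hence $N>\kappa'q^2/(2\cdot10^4\varepsilon\Delta)$. Finally, $q\ge m/8$, and $\kappa\ge5^k/250$ or $\kappa=3^k/27$ in the two cases. ∎

### 3. The averaging time

**Theorem 4.** *Let $m=2q+1\ge3$, $\varepsilon\le1/100$, $\Delta\le1$ and $0<T\le\frac13\sqrt{q/(\varepsilon\Delta)}$. There are an initial state and two Hamiltonians on a common list of $m$ single-qubit terms, with $\|c_\pm\|=1$ and $d(c_+,c_-)>2\sqrt\varepsilon$, such that both generate the same $\rho(t)$ and $K(\bar\rho)$ has gap at least $\Delta$. Thus (3) is necessary up to a constant, however many samples are taken.*

*Proof.* The terms are $Z_0$, together with $Y_i$ and $Z_i$ for $1\le i\le q$. For $\beta\in[2\sqrt\varepsilon,6\sqrt\varepsilon]$ and $b=\beta/\sqrt q$, let

$$H_\pm=\pm\sqrt{1-\beta^2}\,Z_0+b\sum_{i=1}^qZ_i.$$

Then $d(c_+,c_-)=2\beta\sqrt{1-\beta^2}\ge3.2\sqrt\varepsilon$.

Start qubit $0$ maximally mixed, and start every other qubit so that it reaches $|+\rangle$ at time $T/2$. The two trajectories coincide. The time average of $\langle X_i\rangle$ is $\sin(bT)/(bT)$, so the gap is $4\sin^2(bT)/(bT)^2$.

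We may choose $bT$ anywhere in $[s,3s]$, where $s=2T\sqrt{\varepsilon/q}\le2/(3\sqrt\Delta)$. If $s\le\pi/2$, take $bT=s$, which gives a gap of at least $16/\pi^2>\Delta$. Otherwise the interval has length greater than $\pi$ and contains a point with $|\sin(bT)|=1$. There the gap is at least $4/(9s^2)\ge\Delta$. ∎
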